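# Lower Bounds on the Number of Sparse Representations Selected from Complex Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence of iteratively reweighted least squares for the $\ell_1$-penalized criterion extends from real to complex data. We show that the combinatorial structure of its limits does not. For a fixed number $n$ of samples and $m$ atoms, the criterion can select $O(m^{\lfloor n/2\rfloor})$ supports from real data, and $\Theta(m^{n-1})$ with regularly sampled complex sinusoids. For every $n\ge3$, we construct normalized complex dictionaries for which it selects $\Omega(m^{\lfloor 4n/3\rfloor-1})$ supports. With two more samples, suitably and irregularly sampled sinusoids reach the same count. When 3 divides $n$ and the atoms need not be normalized, this many supports occur for a single observation as the penalty varies. The reweighted algorithm then fails to converge linearly at that order of penalty values. The exact exponent remains open.

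**Index Terms**—Complex data, fixed-point algorithms, regularization path, spectral analysis, upper bound theorem.

## I. INTRODUCTION

A sparse representation describes a vector $b$ of $n$ samples by a few of the $m$ columns, or atoms, of a dictionary $A$. These are commonly selected by solving

$$\min_z\ \tfrac12\|Az-b\|_2^2+h\|z\|_1,\qquad h>0. \tag{1}$$

Fuchs [1] analyzes the iteration

$$z^{k+1}=|Z^k|A^*\big(A|Z^k|A^*+hI\big)^{-1}b,\qquad |Z^k|=\operatorname{diag}(|z^k|). \tag{2}$$

He proves that it converges to the minimizer, assumed unique, provided no iterate has a zero component. The proof classifies the fixed points by their supports and is nearly the same for real and complex data. He proposes (2) for tracking slowly varying representations, and observes that the fast solvers derived from quadratic programming are specific to the real case.

We ask how far the parallel between the two cases can be pushed. Following [2], call a set of atoms *accessible* if it is the support of the unique minimizer of (1) for some $b$ and $h$. These are the supports that the attractive fixed point of (2) can have, and the ones that a tracker or a homotopy method may have to visit. We count them for fixed $n$ and large $m$. Constants in these counts may depend on $n$.

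For real data, McMullen's upper bound theorem [3] allows only $O(m^{\lfloor n/2\rfloor})$ accessible supports; see [2]. A complex problem is often approximated by a real one with $2n$ rows and a fixed number of phases per atom, which therefore has $O(m^n)$ of them. The largest count we know of in earlier work on complex dictionaries is of order $m^{n-1}$. It comes from Carathéodory's trigonometric moment curve [4]–[6]. These figures suggest that a complex sample is worth at most two real ones.

We show that the count can be much larger. Put

$$\kappa=\lfloor 4n/3\rfloor-1 .$$

We construct complex dictionaries with at least $(m/\kappa)^\kappa$ accessible supports. The exponent $\kappa$ exceeds $n-1$ for $n\ge3$ and exceeds $n$ for $n\ge6$. Thus the upper bound theorem, with the real dimension $2n$ substituted, fails for the balanced complex polytopes of [7].

When 3 divides $n$, we also obtain the exponent $\kappa$ along a single regularization path. Long real paths are known. Mairal and Yu [8] obtain $(3^m+1)/2$ segments with $n=m$, and [9] treats support vector machines. For fixed $n$, however, a real path of (1) is subject to the bound $O(m^{\lfloor n/2\rfloor})$ on its supports. Methods that locate the support changes of complex paths have been proposed, for instance in [10].

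Two ideas are borrowed. Grids of thin bands on a curved surface are a standard source of lower bounds for envelopes and Voronoi diagrams [11], [12]. Cascades in which each stage sweeps the preceding one underlie deformed products [13] and the examples of [8], [9]. What we add is that the relative phase of two complex atoms supplies the curvature for a family of bands, while each of the two atoms can still be replaced by an independent family of its own.

Section II gives the optimality conditions and the bounds used for comparison. Section III constructs the dictionaries, and Section IV extends the bound to a single path. Section V draws the consequences for (2).

## II. PROBLEM FORMULATION

### A. Optimality Conditions

Let $a_j$ be the columns of $A$, and define

$$K=\{y\in\mathbb C^n:\ |a_j^*y|\le1\ \text{for all }j\},$$

$$I(y)=\{j:\ |a_j^*y|=1\},\qquad v_j(y)=(a_j^*y)\,a_j .$$

The atoms in $I(y)$ are called *active*. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, the gradient of $|a_j^*y|^2$ is $2v_j(y)$.

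Put $y=(b-Az)/h$ in the optimality conditions of [1, Sec. IV-A]. They then say that $z$ minimizes (1) if and only if

$$z_j=\lambda_j\,a_j^*y,\qquad b=hy+\sum_j\lambda_jv_j(y) \tag{3}$$

for some $y\in K$ and some $\lambda\ge0$ supported on $I(y)$. The second relation is the Karush–Kuhn–Tucker (KKT) condition of the strictly convex problem

$$\min_{y\in K}\ \tfrac h2\|y\|_2^2-\operatorname{Re}b^*y. \tag{4}$$

All minimizers of (1) therefore share the same $y$.

### B. Regular Points

Call $y\in K$ *regular* if the vectors $v_j(y)$, $j\in I(y)$, are linearly independent over $\mathbb R$. Call $A$ regular if every point of $K$ is regular. By (3), a regular dictionary gives a unique minimizer for all $b$ and $h$.

*Lemma 1:*

(a) If $y$ is regular, every subset of $I(y)$ is accessible.

(b) If $y$ is regular for $A$, every dictionary close enough to $A$ has a regular point with the same active set.

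(c) Any dictionary can be made regular by multiplying its columns by positive factors arbitrarily close to one.

(d) A set accessible for $A$ is accessible for every regular dictionary close enough to $A$. It has at most $2n-1$ elements.

*Proof:* For (a), take $\lambda$ positive exactly on the subset and define $b$ by (3). Independence gives uniqueness. Part (b) is the implicit function theorem.

For (c), divide $a_j$ by $\sqrt{\rho_j}$. By Sard's theorem, for almost every positive $\rho$ and every index set $J$, the vector $(\rho_j)_{j\in J}$ is a regular value of $y\mapsto(|a_j^*y|^2)_{j\in J}$. This is the required independence.

For (d), keep $b,h$ fixed and let $A'\to A$. The minimizers for $A'$ are bounded, and their cluster points are minimizers for $A$. They thus converge to the unique one, and their supports eventually contain its support. Apply (a). Finally, every $v_j(y)$ lies in the real hyperplane $\operatorname{Im}y^*v=0$, so a regular point has at most $2n-1$ active atoms. $\square$

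### C. Bounds for Comparison

Parts (c) and (d) reduce upper bounds to counting the active sets of regular dictionaries, up to a factor $2^{2n-1}$. The same reduction holds for real data. There $K$ is a polyhedron in $\mathbb R^n$ defined by $2m$ inequalities, so it has $O(m^{\lfloor n/2\rfloor})$ faces [3].

For complex data, we use Sharir's theorem [14]. It states that the envelope of $m$ polynomials of bounded degree in $D$ real variables, in general position, has $O(m^{D+\varepsilon})$ faces for every $\varepsilon>0$. General position can be assumed by (b). Applying the theorem to $\max_j|a_j^*y|^2$ on each chart $y_l=1$ bounds the number of accessible supports by

$$O(m^{2n-2+\varepsilon}). \tag{5}$$

For regularly sampled sinusoids the answer is essentially classical [4]–[6]. Let $n\ge2$, $m\ge2n$ and $a_j=(e^{i\omega_jl})_{l=0}^{n-1}$, with frequencies distinct modulo $2\pi$. The points

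$$p_j=(\cos\omega_jl,\ \sin\omega_jl)_{l=1}^{n-1}$$

are the vertices of a cyclic polytope $P\subset\mathbb R^{2n-2}$. It has $\Theta(m^{n-1})$ proper faces, all of which are simplices.

*Lemma 2:* The accessible supports of this dictionary are exactly the vertex sets of the proper faces of $P$.

*Proof:* Given a nonempty proper face $S$, take $y=(1,0,\dots,0)^T$ and $b=hy+\sum_{j\in S}a_j$. By (3), the minimizers correspond to the convex representations of the barycenter of $S$. There is only one.

Conversely, let $S$ be nonempty and accessible, with $y,\lambda$ as in (3). Since $|a_j^*y|^2$ is an affine function of $p_j$, the set $I(y)$ is a face. If it is proper, so is $S$.

Otherwise a trigonometric polynomial of degree $n-1$ equals one at $m\ge2n$ points, hence identically. The polynomial with coefficient vector $y$ then has constant modulus on the unit circle and is a monomial. It follows that $v_j(y)$ is an affine function of $p_j$. If $S$ lay in no proper face, $\sum\lambda_jp_j/\sum\lambda_j$ would be interior to $P$. Then (3) would have a solution with all $m$ multipliers positive. Since $|S|\le2n-1<m$, this contradicts uniqueness. $\square$

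## III. COUNTING THE SUPPORTS

This section establishes the following lower bound.

*Proposition 1:* Let $n\ge3$ and $t\ge1$ be integers, and let $m=\kappa t$. Each of the following classes contains a dictionary of $m$ unit-norm atoms that has, for complex observations, at least $t^\kappa$ accessible supports of size $\kappa$:

(a) complex dictionaries with $n$ rows;

(b) real dictionaries with $n+1$ rows;

(c) complex sinusoids sampled at $n+2$ suitably chosen distinct integer instants. The frequencies can be any prescribed numbers such that $\omega_1,\dots,\omega_m,2\pi$ are rationally independent.

The atoms form $\kappa$ families of $t$ atoms each, and every choice of one atom per family will be the active set of a regular point. There are two kinds of families. A *cluster* is a short arc near a coordinate vector. As with a real polygon, selecting one of its atoms uses two real coordinates of $y$. A *bridge* lies between two coordinate vectors. Selecting one of its atoms uses only their relative phase, which the clusters leave free.

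*Comments:* For unit-norm atoms, $|a_j^*y|/\|y\|_2$ is the cosine of the Fubini–Study distance. A nonempty active set is thus the set of nearest sites at some point of complex projective space. For $n=3$, the construction gives $m$ points of $\mathbb{CP}^2$ whose Voronoi diagram has at least $(m/3)^3$ faces. In $\mathbb R^4$, which has the same dimension, the maximum is quadratic.

### A. The Dictionary

Put $c=\lceil2n/3\rceil$ and $d=2(n-c)$. Then

$$2\le d\le c,\qquad d+(c-1)=\kappa .$$

Denote the canonical basis of $\mathbb C^n$ by $e_1,\dots,e_c,f_1,\dots,f_{d/2}$. The index $s$ runs over $1,\dots,t$. For a small $\eta>0$, the clusters are

$$a_{p,s}=\frac{e_p+\eta s\,f_{\lceil p/2\rceil}}{\sqrt{1+\eta^2s^2}},\qquad 1\le p\le d .$$

Let $\psi_{q,s}=s/t$ for odd $q$, and $\psi_{q,s}=\pi/2+s/t$ for even $q$. The bridges are

$$w_{q,s}=\alpha\big(e^{-i\psi_{q,s}}e_1+e_q\big)+\beta f_1,\qquad 2\le q\le c,$$

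where $\alpha,\beta>0$ are given by

$$\delta=\frac1{4t},\qquad 2\alpha^2=\frac1{1+\cos\delta},\qquad \beta^2=1-2\alpha^2 .$$

All atoms have unit norm, and every row of the dictionary except the first is real.

### B. The Regular Points

Choose any index $\sigma_p$ in each cluster and any index $\tau_q$ in each bridge. Put $\bar\theta_1=0$ and $\bar\theta_q=\psi_{q,\tau_q}+\delta$ for $q\ge2$.

Each difference $\bar\theta_{2l}-\bar\theta_{2l-1}$ is within $5/4$ of $\pi/2$, so it lies in $(0,\pi)$. There is therefore a unique $\zeta\in\mathbb C^{d/2}$ such that

$$\operatorname{Re}\big(e^{-i\bar\theta_p}\zeta_{\lceil p/2\rceil}\big)=\sigma_p,\qquad 1\le p\le d .$$

We keep $\zeta$ fixed and look for a point of the form

$$y=\sum_{p=1}^c\sqrt{1-\eta^2T_p}\;e^{i\theta_p}e_p+\eta\sum_{l=1}^{d/2}\zeta_lf_l ,$$

with $\theta_1=0$ and $T_p=0$ for $p>d$. The $\kappa$ real unknowns are $T_1,\dots,T_d$ and $\theta_2,\dots,\theta_c$. Define

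$$F_{p,s}=\frac{1+\eta^2s^2}{\eta^2}\big(|a_{p,s}^*y|^2-1\big),\qquad G_{q,s}=(1+\cos\delta)\big(|w_{q,s}^*y|^2-1\big).$$

Expanding the squares shows that these functions extend smoothly to $\eta=0$, with

$$F_{p,s}=-T_p+2s\operatorname{Re}\big(e^{-i\theta_p}\zeta_{\lceil p/2\rceil}\big)-s^2+O(\eta^2),$$

$$G_{q,s}=\cos(\theta_q-\psi_{q,s})-\cos\delta+O(\eta).$$

Evaluate them at $\eta=0$, $T_p=\sigma_p^2$ and $\theta=\bar\theta$. Then $F_{p,s}=-(s-\sigma_p)^2$ and $G_{q,\tau_q}=0$. For $s\ne\tau_q$ we have $3\delta\le|\bar\theta_q-\psi_{q,s}|\le1$, so $G_{q,s}<0$. The $\kappa$ chosen functions thus vanish, and all the others are negative.

At this point the $G_{q,\tau_q}$ have zero derivative in $T$. The Jacobian of the chosen functions with respect to $(T,\theta)$ is triangular, with diagonal entries $-1$ and $-\sin\delta$.

By the implicit function theorem, for every small $\eta>0$ there is a point $y$ at which the chosen functions vanish, the others are negative, and this Jacobian is invertible. Hence $y\in K$, and its active atoms are exactly the chosen ones. Their gradients are independent, so $y$ is regular.

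A single $\eta$ serves for all $t^\kappa$ choices. Lemma 1(a) now proves part (a).

### C. Real Atoms and Sinusoids

Suppose that $A=RE$ for some complex matrix $R$. If $y$ is regular for $A$, then $R^*y$ has the same active set for the dictionary $E$. It is also regular, because $R$ maps its active vectors $v_j$ to those of $y$. It therefore suffices to find $E$ whose complex row space contains the rows of $A$.

For (b), replace the first row of $A$ by its real and imaginary parts. This preserves the column norms.

For (c), first replace every entry $a$ of the $n-1$ real rows by $(e^{i\mu a}-1)/(i\mu)$. For small $\mu>0$, Lemma 1(b) preserves the $t^\kappa$ regular active sets. Each modified row is a combination of the all-ones row and a row with entries of modulus one. The entries of the first row have modulus at most one, so that row is the sum of two rows with entries of modulus one.

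We obtain a dictionary $E$ with $(n-1)+1+2=n+2$ rows, all of whose entries have modulus one. By Kronecker's theorem, the sequence $(e^{i\omega_1l},\dots,e^{i\omega_ml})$, $l=1,2,\dots$, visits every open subset of the torus infinitely often. We can thus choose distinct instants that approximate the rows of $E$ as closely as desired.

A second application of Lemma 1(b), followed by division by $\sqrt{n+2}$, completes the proof. $\square$

*Remark 1:* By Lemma 2, $n+2$ consecutive samples give $\Theta(m^{n+1})$ supports. Irregular sampling therefore raises the exponent as soon as there are 11 samples.

*Remark 2:* Suppose a real problem with $2n$ rows and $M$ columns, each assigned to one complex atom, reproduces all the supports in (a). Section II-C forces $M=\Omega(m^{\kappa/n})$. For $n\ge6$, no fixed number of phases per atom is sufficient.

## IV. EXTENSION TO A SINGLE PATH

In Section III, each support has its own observation. We now keep $b$ fixed.

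*Proposition 2:* Let $n=3r$ with $r\ge1$, so that $\kappa=4r-1$. For every integer $t\ge1$, there are a regular dictionary $A\in\mathbb C^{n\times m}$ with $m=\kappa t+2r$, and a vector $b$, such that the minimizer of (1) has at least $t^\kappa$ distinct supports of size $2n-1$ as $h$ varies.

The atoms of $A$ are not normalized. With two more rows and three more atoms, there is a unit-norm dictionary for which $t^\kappa$ distinct supports of unique minimizers occur for a single $b$.

We first build a real convex program whose optimum has $t^\kappa$ different active sets. We then obtain it as a limit of problems (4).

Call a KKT point *nondegenerate* if the active gradients are independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints. The KKT equations then have an invertible Jacobian. Such a point therefore persists, with the same active set, under small changes of the coefficients.

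### A. A Real Program

Put $L=2r-1$. There are stages $q=0,\dots,L$, each with three real variables $(T_q,\phi_q,x_q)$, which makes $2n$ variables in all. Write $\chi_0=x_0$ and $\chi_q=\phi_q$ for $q\ge1$. Let $g_s=4(t+1)$ for even $s$ and $g_s=0$ for odd $s$.

Fix a small $\gamma>0$. For $1\le s\le t+1$, $1\le u\le t$ and $1\le q\le L$, we require the following functions to be nonpositive:

$$\begin{aligned}
C_{0,s}&=-T_0+\phi_0^2+2sx_0-s^2,\\
C_{q,s}&=-T_q+\phi_q^2+\gamma(2sx_q-s^2)-\gamma^2g_s\chi_{q-1},\\
D_{q,u}&=-T_q+2u\phi_q-u^2+\tfrac1{16}-2\gamma(t+1)x_q .
\end{aligned} \tag{6}$$

There are $(L+1)(t+1)+Lt=m$ constraints. The functions $C$ play the part of the clusters, and the functions $D$ that of the bridges. For $0<h<1$, we minimize

$$J_h=(1-h)H+h\phi_0^2-\gamma^{-2L}\phi_L,\qquad H=\sum_{q=0}^L\gamma^{-2q}T_q . \tag{7}$$

*Lemma 3:* Let $\gamma$ be small enough. Choose any $s_0,\dots,s_L,u_1,\dots,u_L$ in $\{1,\dots,t\}$. For some $h\in(0,1)$, the program (6), (7) has a nondegenerate KKT point whose active constraints are exactly

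$$C_{q,s_q},\ C_{q,s_q+1}\quad(0\le q\le L),\qquad D_{q,u_q}\quad(1\le q\le L).$$

*Proof:* We first find the point. At stage 0, take

$$\phi_0=0,\qquad x_0=s_0+\tfrac12,\qquad T_0=s_0^2+s_0 .$$

Then $C_{0,s}=-(s-s_0)(s-s_0-1)$, which has the required signs.

Suppose that the stages before $q$ are determined, with $\chi_{q-1}\in[1,t+1)$. Solve successively the equations $C_{q,s_q+1}=C_{q,s_q}$, $C_{q,s_q}=D_{q,u_q}$ and $C_{q,s_q}=0$. The first two give

$$x_q=s_q+\tfrac12+O(\gamma),\qquad (\phi_q-u_q)^2=\tfrac1{16}+O(\gamma),$$

with constants depending only on $t$. We take the root $\phi_q=u_q+\frac14+O(\gamma)$, which lies in $[1,t+1)$. The third equation determines $T_q$. Substitution gives

$$C_{q,s}=-\gamma(s-s_q)(s-s_q-1)+O(\gamma^2),$$

$$D_{q,u}=(\phi_q-u_q)^2-(\phi_q-u)^2 .$$

For small $\gamma$, every constraint that was not chosen holds strictly.

Consider the Jacobian of the active constraints with respect to all variables except $\phi_0$. It is block triangular by stages. For $q\ge1$, the three equations just solved have pivots $2\gamma$, $2(\phi_q-u_q)$ and $-1$. At stage 0 the pivots are $2$ and $-1$. The active gradients are thus independent. Their $\phi_0$-components vanish, so the tangent space is the $\phi_0$-axis.

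We next find the multipliers. Write those of stage $q$ as

$$(1-h)\gamma^{-2q}(\lambda_q,\lambda_q',\nu_q),$$

in the order $C_{q,s_q},C_{q,s_q+1},D_{q,u_q}$, with the convention $\nu_0=0$. Define

$$\pi_0=2s_0\lambda_0+2(s_0+1)\lambda_0',$$

$$\pi_q=2\phi_q(\lambda_q+\lambda_q')+2u_q\nu_q\qquad(q\ge1).$$

Stationarity in $\phi_0$ is automatic. Stationarity in $T_q$, in $x_q$, in $\chi_{q-1}$ and in $\phi_L$ reads, respectively,

$$\lambda_q+\lambda_q'+\nu_q=1\qquad(q\ge0), \tag{8}$$

$$s_q\lambda_q+(s_q+1)\lambda_q'=(t+1)\nu_q\qquad(q\ge1), \tag{9}$$

$$g_{s_q}\lambda_q+g_{s_q+1}\lambda_q'=\pi_{q-1}\qquad(q\ge1), \tag{10}$$

$$(1-h)\pi_L=1 . \tag{11}$$

Positive multipliers satisfying (8) always give $2\le\pi_q<2t+2$. Start with $\lambda_0=\lambda_0'=\frac12$, and suppose that stage $q-1$ has been treated.

The nonnegative solutions of (8), (9) at stage $q$ form a segment. One end has $\lambda_q=0$ and the other has $\lambda_q'=0$. On this segment $0<\nu_q\le\frac12$, because $s_q+1\le t+1$.

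Exactly one of $g_{s_q},g_{s_q+1}$ is zero. The left side of (10) is therefore $0$ at one end and $4(t+1)(1-\nu_q)\ge2t+2$ at the other. It equals $\pi_{q-1}$ at an interior point of the segment, where all three multipliers are positive. After stage $L$, equation (11) defines $h=1-1/\pi_L\in(0,1)$.

Finally, the second derivative of the Lagrangian along the $\phi_0$-axis is $2h+2(1-h)=2>0$. $\square$

There are $2L+1=\kappa$ indices to choose, so Lemma 3 gives $t^\kappa$ active sets. Each has $3L+2=2n-1$ elements.

### B. Passage to Complex Atoms

Fix $\gamma$ and let $\epsilon>0$. We parametrize $y=(y_0,\dots,y_L,\zeta_1,\dots,\zeta_r)\in\mathbb C^n$ by

$$\begin{aligned}
y_0&=1-\tfrac12\epsilon^4T_0+i\epsilon^2\phi_0,\\
y_q&=-\tfrac12\epsilon^2T_q+i\epsilon\phi_q\qquad(1\le q\le L),\\
\zeta_l&=x_{2l-2}+ix_{2l-1}\qquad(1\le l\le r).
\end{aligned}$$

This is a real affine bijection from $\mathbb R^{2n}$ to $\mathbb C^n$. Below, $O(\epsilon)$ denotes a polynomial of degree at most two in the real variables, with coefficients of order $\epsilon$.

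Let $\ell$ be a real affine function of $\phi_1,\dots,\phi_L,x_0,\dots,x_L$. Define a complex linear form $\hat\ell(y)$ by the substitutions

$$1\to y_0,\qquad \phi_q\to\frac{y_q}{i\epsilon},\qquad x_{2l-2}\to\zeta_l,\qquad x_{2l-1}\to-i\zeta_l .$$

As a function of the real variables, $\hat\ell$ has bounded coefficients when $\epsilon\to0$, and $\operatorname{Re}\hat\ell=\ell+O(\epsilon)$.

Each constraint in (6) has one of the three forms below, with $q\ge1$. We associate an atom $a$ with it by specifying $a^*y$. The last column follows from $|1+w|^2-1=2\operatorname{Re}w+|w|^2$.

| Constraint | $a^*y$ | $\lvert a^*y\rvert^2-1$ |
|---|---|---|
| $C=-T_0+\phi_0^2+\ell$ | $y_0+\frac12\epsilon^4\hat\ell$ | $\epsilon^4\,(C+O(\epsilon))$ |
| $C=-T_q+\phi_q^2+\ell$ | $y_0+y_q+\frac12\epsilon^2\hat\ell$ | $\epsilon^2\,(C+O(\epsilon))$ |
| $D=-T_q+\ell$ | $y_0+\epsilon y_q+\frac12\epsilon^3\hat\ell$ | $\epsilon^3\,(D+O(\epsilon))$ |

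To obtain the objective, introduce the linear form

$$\Lambda(y)=y_0+\epsilon^2\sum_{q=1}^L\gamma^{-2q}y_q=1-\tfrac12\epsilon^4H+i\epsilon^2\Big(\phi_0+\epsilon\sum_{q=1}^L\gamma^{-2q}\phi_q\Big)$$

and the positive definite Hermitian form

$$Q(y)=\epsilon^{-4}|\Lambda(y)|^2+\epsilon\|y\|_2^2=\epsilon^{-4}-H+\phi_0^2+O(\epsilon).$$

The function $H-\gamma^{-2L}\phi_L$ is real affine in $y$. It therefore equals $-\operatorname{Re}b^*y$ plus a constant, for a vector $b$ that does not depend on $h$. Consequently

$$hQ(y)-\operatorname{Re}b^*y=J_h+\text{constant}+O(\epsilon).$$

Up to positive factors in the constraints, minimizing this function over $K$ is an $O(\epsilon)$ perturbation of (6), (7). For small $\epsilon$, all $t^\kappa$ KKT points of Lemma 3 persist, each at its own value of $h$.

Write $Q(y)=\frac12\|Ry\|_2^2$ with $R$ invertible. Replace $y$ by $Ry$, $A$ by $(R^*)^{-1}A$, and $b$ by $(R^*)^{-1}b$. The problem is now exactly (4).

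By Lemma 1(c), we can make $A$ regular while keeping these finitely many nondegenerate KKT points. Their multipliers are positive. By (3), their active sets are the supports of the corresponding minimizers of (1). This proves the first assertion of Proposition 2.

### C. Normalization

Take $\rho>\max_j\|a_j\|_2$. Extend each atom, and add three new ones, as follows:

$$a_j'=\Big(a_j,\ \sqrt{\rho^2-\|a_j\|_2^2},\ 0\Big),\qquad a'_{m+l}=\frac\rho{\sqrt2}\big(0,\ e^{2\pi il/3},\ 1\big),\quad l=1,2,3.$$

All have norm $\rho$. For each of the $t^\kappa$ points $y$, put $y'=(y,0,\sqrt2/\rho)$. Its active atoms are those of $y$ and the three new ones. It is regular, because the new atoms are independent over $\mathbb R$ and vanish in the first $n$ coordinates.

Take $b'=(b,0,B)$ with $B$ real, and keep the old multipliers. The last two coordinates of (3) prescribe

$$\sum_{l=1}^3\lambda_{m+l}\,e^{2\pi il/3}\qquad\text{and}\qquad\sum_{l=1}^3\lambda_{m+l}.$$

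The first quantity does not depend on $B$, while the second tends to infinity with $B$. One large $B$ thus makes the three new multipliers positive at all $t^\kappa$ points. Dividing the dictionary and $h$ by $\rho$ changes no support and completes the proof. $\square$

## V. CONSEQUENCES FOR THE ALGORITHM

### A. Fixed Data

The following corollary limits how far the convergence statement of [1] can be strengthened to a linear rate.

*Corollary:* Let $A,b$ be as in the first assertion of Proposition 2. There are at least $t^\kappa-1$ values of $h$ with the following property. The minimizer $z$ is unique, and every sequence (2) that has no zero component and converges to $z$ satisfies

$$\lim_{k\to\infty}\|z^k-z\|_2^{1/k}=1 .$$

*Proof:* Since $A$ is regular, the minimizer $z(h)$ is unique for every $h>0$, and hence continuous in $h$. So is $y(h)$. Call $h$ *critical* if the support of $z(h)$ is strictly smaller than $I(y(h))$.

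By continuity, the support is constant near every noncritical value. The $t^\kappa$ values constructed above are noncritical and have distinct supports. Each interval between consecutive ones therefore contains a critical value.

At a critical value, choose $j$ with $z_j=0$ and $|a_j^*y|=1$. The iteration can be written

$$z_j^{k+1}=|z_j^k|\,a_j^*(b-Az^{k+1})/h .$$

If $z^k\to z$ without zero components, then $|z_j^{k+1}|/|z_j^k|\to1$, so $|z_j^k|^{1/k}\to1$. The claim follows from $|z_j^k|\le\|z^k-z\|_2\to0$. $\square$

### B. Time-Varying Data

The minimizer for the data $b/h$ and penalty $1$ is $z(h)/h$. Proposition 2 thus also describes a fixed waveform whose gain drifts monotonically under a fixed penalty.

Even for this simple drift, the representation to be tracked passes through $\Omega(m^{4n/3-1})$ different supports when 3 divides $n$. A complex homotopy method that visits each support of the path needs at least that many steps. Real data with $n$ samples offer only $O(m^{\lfloor n/2\rfloor})$ accessible supports altogether.

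## VI. CONCLUDING REMARKS

The convergence of (2) carries over from real to complex data, but the bound on the number of supports it can select does not. In the exponent of that number, a complex sample is asymptotically worth at least $8/3$ real samples. The increase already occurs for real atoms with complex amplitudes and for irregularly sampled sinusoids. Lemma 2 rules it out under regular sampling.

These are worst-case results. The dictionaries contain highly correlated atoms, and we give no bound on the sampling instants of Proposition 1(c). We have also not determined the exact worst-case exponent, which lies between $\lfloor4n/3\rfloor-1$ and the value $2n-2$ given by (5).
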